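# A Sharp Complexity Threshold for Least Norm Solutions of Gaussian Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M=A+\varepsilon I$, where $A$ is an $n\times n$ matrix of independent $N(0,1/n)$ entries, rounded to $n$ binary places. We locate the value of $\varepsilon$ at which finding a least 2-norm solution of the linear complementarity problem (LCP) with matrix $M$ and an arbitrary vector $q$ changes from easy to hard. There are numbers $\varepsilon_n$, with $1-o(1)\le\varepsilon_n\le1.36$ for large $n$, such that the following hold for each fixed $\delta>0$ with probability tending to one. If $\varepsilon_n+\delta\le\varepsilon\le2$, then for every $q$ the LCP has a unique solution, computable in polynomial time, although $M$ becomes monotone only near $\varepsilon=\sqrt2$. If $\delta\le\varepsilon\le\varepsilon_n-\delta$, then approximating the least norm within a factor $1+n^{-7}$ is NP-hard for the sampled matrix itself, under reductions that use polynomial advice depending only on $M$. The threshold is the point at which $M$ ceases to be a P-matrix.

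&nbsp;

Our subject is the computation of a solution of least 2-norm of the linear complementarity problem [5]

$$Mx+q\ge0,\quad x\ge0,\quad x^T(Mx+q)=0 \tag{1}$$

when $M+M^T$ is not positive semidefinite. Mangasarian [10] approached this problem by minimizing $x^T(Mx+q)+\frac\mu2x^Tx$ over the feasible set as $\mu\downarrow0$. These programs remain convex only for monotone $M$, yet his Example 2 is a non-monotone problem that one convex program solves exactly. This raises the question of how far beyond monotonicity the least norm problem stays tractable. The NP-completeness of (1) [3] does not answer it, since the proof uses matrices built for the purpose. Interior point methods [8, 6] give only sufficient conditions for tractability. We answer the question for the Tikhonov perturbation of a Gaussian matrix,

$$M=A+\varepsilon I,\qquad A_{ij}\ \text{independent}\ N(0,1/n). \tag{2}$$

The vector $q$ is arbitrary and may be chosen after $A$ has been seen.

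Let $\varepsilon^*$ be the value of $\varepsilon$ above which $M$ is a P-matrix, that is, has positive principal minors. We show that $\varepsilon^*$ concentrates at a point well below the monotonicity threshold $\sqrt2$ (Theorem 2). At any fixed distance above $\varepsilon^*$, problem (1) is solved in polynomial time for all $q$ (Theorem 3). At any fixed distance below it, with $\varepsilon$ positive and bounded away from zero, almost every matrix is hard: every 3-SAT instance with $n^{1/400}$ variables can be written into $q$ alone (Theorem 7). Thus, unless NP $\subseteq$ P/poly, no preprocessing of $M$ can move the boundary (Corollary 8).

For the ensemble (2), unique solvability for all $q$ was known for $\varepsilon>\sqrt2$, by monotonicity [4]. Average case analyses such as Todd's [16], and the transition at $\varepsilon=1/\sqrt2$ predicted by Bunin [2], do not treat an adversarial $q$. Hardness in the presence of preprocessing was studied by Bruck and Naor [1] for specially constructed codes. Our hardness proof combines several known ideas:

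- One nonconvex direction can carry NP-hardness [13].
- Piecewise linear circuits can be written as LCPs [11].
- Random subset sums approximate a target with exponentially small error [9]. This has been used to find prescribed networks inside random ones [14].

Here the role of the subset sums is played by Schur complements of $M$.

Throughout, $\|\cdot\|$ is the 2-norm or the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $s(\cdot)$ is the smallest singular value. We write $M_{\alpha\beta}$ for a submatrix and $M_\alpha$ for $M_{\alpha\alpha}$. "Whp" means with probability tending to one as $n\to\infty$, and $n$ is always large. We fix $\delta\in(0,1/2)$, and $C$ denotes constants depending only on $\delta$ unless stated otherwise. In computational statements $\varepsilon$ is a nonrandom multiple of $2^{-n}$, which may depend on $n$, and $\hat M$ is $M$ with its entries rounded to multiples of $2^{-n}$.

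We use Gaussian concentration for Lipschitz functions and two standard estimates [17]. If $G$ is a standard Gaussian matrix with $p$ rows and $B$ is fixed, then

$$\|GB\|\le2\sqrt p\,\|B\|+\|B\|_F\quad\text{with probability at least }1-e^{-p/2}. \tag{3}$$

Also, by a union bound, whp

$$\|A\|\le3,\qquad \|A_{\alpha\beta}\|\le C(k/n)^{1/4}\ \text{ for all }k\text{ and all }|\alpha|,|\beta|\le k. \tag{4}$$

A matrix $B$ fails to be a P-matrix if and only if some $x\ne0$ has $x_i(Bx)_i\le0$ for all $i$. Adding a nonnegative diagonal matrix preserves the P-property, and an LCP with a P-matrix has exactly one solution [5]. Define

$$\varepsilon^*=\max\{\varepsilon:\ A_\alpha+\varepsilon I\text{ is singular for some }\alpha\ne\emptyset\}.$$

Then $A+\varepsilon I$ is a P-matrix exactly when $\varepsilon>\varepsilon^*$. Let $\varepsilon_n$ be a median of $\varepsilon^*$.

We begin by showing that a nearly singular principal submatrix loses the P-property after a small shift.

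**1. Lemma** There is $\eta=\eta(\delta)>0$ with the following property. If (4) holds and $s(A_\alpha+\varepsilon I)\le\eta$ for some $\alpha$ and some real $\varepsilon$, then $A_\alpha+(\varepsilon-\delta)I$ is not a P-matrix.

**Proof** All vectors are indexed by $\alpha$. Let $\kappa>0$ be a small constant, and put $h=\lceil4/\kappa^2\rceil$, $\theta_j=(\kappa/2)^j$ and $\eta=\kappa\theta_h$. Take a unit vector $x$ such that $v=(A_\alpha+\varepsilon I)x$ has norm at most $\eta$. For some $0\le j<h$, at most $n/h$ of the numbers $\sqrt n|x_i|$ lie in $[\theta_{j+1},\theta_j)$. Put $\theta=\theta_j$ and $S_0=\{i:\sqrt n|x_i|<\theta\}$. Writing $x_S$ for $x$ with its entries outside $S$ set to zero, we have

$$\|x_{S_0}\|^2\le\theta^2/h+\theta_{j+1}^2\le\kappa^2\theta^2 .$$

Let $v^0=v-A_\alpha x_{S_0}$, so that $\|v^0\|\le4\kappa\theta$. For $k\ge1$ define

$$S_k=\{i\notin S_0\cup\dots\cup S_{k-1}:\ |v^{k-1}_i|>2^{-k}\delta|x_i|\},\qquad v^k=-A_\alpha x_{S_k},$$

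and put $a_k=\|x_{S_k}\|/\theta$. Then $|S_k|\le a_k^2n$, $a_1\le8\kappa/\delta$, and

$$a_{k+1}\le2^{k+1}\delta^{-1}\|A_{S_{k+1}S_k}\|\,a_k .$$

The bound $\|A\|\le3$ now shows that $S_k$ and $S_{k+1}$ have at most $(C2^ka_k)^2n$ elements. The second bound in (4) then gives

$$a_{k+1}\le C(8^ka_k)^{1/2}a_k .$$

If $\kappa$ is small enough, induction yields $8^ka_k\le64\kappa/\delta$ for all $k\ge1$, and $S=\bigcup_kS_k$ satisfies $\|x_S\|<1$.

The vector $x'=x-x_S$ is therefore nonzero. It vanishes on $S$, and for $i\notin S$

$$\big((A_\alpha+(\varepsilon-\delta)I)x'\big)_i=\sum_{k\ge0}v_i^k-\delta x_i,\qquad \sum_{k\ge0}|v_i^k|\le\delta|x_i| .$$

Hence $x_i'\big((A_\alpha+(\varepsilon-\delta)I)x'\big)_i\le0$ for all $i$. ∎

**2. Theorem** The difference $\varepsilon^*-\varepsilon_n$ tends to zero in probability, and $1-o(1)\le\varepsilon_n\le1.36$ for large $n$.

**Proof** *Concentration.* Let $\Phi(\varepsilon)$ be the minimum of $s(A_\alpha+\varepsilon'I)$ over $\alpha\ne\emptyset$ and $\varepsilon'\ge\varepsilon$. It vanishes exactly when $\varepsilon^*\ge\varepsilon$. It is a 1-Lipschitz function of $A$, so its fluctuations are $O(n^{-1/2})$.

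Since $\Phi(\varepsilon_n)=0$ with probability at least $1/2$, whp $\Phi(\varepsilon_n)\le\eta$. Lemma 1 then gives $\varepsilon^*\ge\varepsilon_n-\delta$. On the other hand, if $\varepsilon^*\le\varepsilon_n$ and (4) holds, Lemma 1 gives $\Phi(\varepsilon_n+2\delta)>\eta$. This has probability at least $1/2-o(1)$, so whp $\Phi(\varepsilon_n+2\delta)>0$ and $\varepsilon^*<\varepsilon_n+2\delta$. As $\delta$ is arbitrary, the first claim follows.

*Lower bound.* By the circular law [15], the empirical eigenvalue distribution of $A$ tends to the uniform distribution on the unit disc. So whp $A$ has an eigenvalue within $\eta$ of $-1$, and $s(A+I)\le\eta$. Lemma 1 gives $\varepsilon^*\ge1-\delta$.

*Upper bound.* We use Gordon's comparison inequality [7] in the following form. If $\mathcal K$ is a compact set of pairs $(x,y)$ with $\|x\|=1$, and $g,h$ are independent $N(0,I/n)$ vectors, then

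$$\Pr\Big(\min_{\mathcal K}\|Ax+y\|<\tau\Big)\le2\Pr\Big(\min_{\mathcal K}\big(\|g+y\|-h^Tx\big)<\tau\Big). \tag{5}$$

Take $\tau=10^{-4}$. Let $\mathcal K$ consist of the pairs $(x,\varepsilon x-w)$ with $\|x\|=1$, $1.36\le\varepsilon\le3$, $\|w\|\le3$ and $x_iw_i=0$ for all $i$. If $\|A\|\le3$ and $\varepsilon^*\ge1.36$, the minimum on the left is zero. It therefore suffices to show that the right side tends to zero.

Suppose that $\|h\|\le2$ and that some pair in $\mathcal K$ has $\|g+\varepsilon x-w\|<t+\tau$, where $t=h^Tx$. Put $\sigma^2=\varepsilon^2+t^2$ and $z=(th-\varepsilon g)/\sigma$. Squaring, and keeping only the coordinates in the support of $x$, gives

$$\sum_{x_i\ne0}(g_i^2-2\sigma z_ix_i)+\sigma^2\le5\tau .$$

Since $2\sigma z_ix_i\le\frac32z_i^2+\frac23\sigma^2x_i^2$, it follows that

$$\sigma^2/3\le\sum_i\big(\tfrac32z_i^2-g_i^2\big)_++5\tau . \tag{6}$$

As a quadratic form in $(g_i,h_i)$, the expression $\frac32z_i^2-g_i^2$ has trace $\frac12$ and determinant $-\frac32(1-\varepsilon^2/\sigma^2)$. Its eigenvalues are thus $\frac12+\mu$ and $-\mu$, where $\mu\ge0$ and $3\varepsilon^2/\sigma^2=3-\mu-2\mu^2$.

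The law of large numbers holds uniformly in the unit vector $(t,\varepsilon)/\sigma$. So, with $a,b$ independent standard normal variables, the sum in (6) is whp at most

$$E\big(\tfrac12a^2+\mu(a^2-b^2)_+\big)+o(1)=\tfrac12+\tfrac{2\mu}\pi+o(1).$$

Multiplying (6) by $3\varepsilon^2/\sigma^2$, we obtain

$$\varepsilon^2\le(3-\mu-2\mu^2)\big(\tfrac12+\tfrac23\mu\big)+15\tau+o(1)\le\tfrac32+\tfrac32\mu-\tfrac53\mu^2+15\tau+o(1)\le1.839+o(1).$$

This contradicts $\varepsilon^2\ge1.36^2=1.8496$. ∎

The smallest eigenvalue of $(A+A^T)/2$ tends to $-\sqrt2$. The next theorem therefore covers an interval of values of $\varepsilon$ for which $M$ is not monotone. Recall that a matrix $B$ is in the class $P_*(\kappa)$ if, for every $x$, the positive terms among the products $x_i(Bx)_i$, multiplied by $1+4\kappa$, outweigh the negative ones. A rational LCP with such a matrix can be solved in time polynomial in $\kappa$ and the input length [8].

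**3. Theorem** Let $\varepsilon_n+\delta\le\varepsilon\le2$. Whp $\hat M$ is a P-matrix and belongs to $P_*(C)$. Hence, for every rational $q$, problem (1) with matrix $\hat M$ has a unique solution, which can be found in polynomial time.

**Proof** Whp (4) holds and $\varepsilon-\delta/2>\varepsilon^*$. By Lemma 1, $s(M_\alpha)>\eta(\delta/2)$ for all $\alpha$. No principal minor can then vanish on the segment from $M$ to $\hat M$. So $\hat M$ is a P-matrix with $\|\hat M\|\le6$ and $\|\hat M_\alpha^{-1}\|\le K:=2/\eta(\delta/2)$ for all $\alpha$.

Let $D\ge0$ be diagonal. Expanding the determinant and the adjugate in the entries of $D$ gives

$$(\hat M_\alpha+D)^{-1}=\sum_{\gamma\subseteq\alpha}\frac{\det\hat M_\gamma\prod_{i\in\alpha\setminus\gamma}D_{ii}}{\det(\hat M_\alpha+D)}\ \hat M_\gamma^{-1},$$

where each $\hat M_\gamma^{-1}$ is padded with zeros. This is a convex combination, so its norm is at most $K$.

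Now let $\|x\|=1$, $w=\hat Mx$ and $p=\sum_i(x_iw_i)_+$. Whenever $x_iw_i>0$, replace the factor of smaller absolute value by zero. The resulting vectors $x',w'$ are within $\sqrt p$ of $x,w$, so $\|\hat Mx'-w'\|\le7\sqrt p$. On the support $\alpha$ of $x'$ we have $w'=-Dx'$ with $D\ge0$ diagonal. Hence $\|x'\|\le7K\sqrt p$, and so $p\ge(1+7K)^{-2}$. The negative products sum to at least $-6$, which proves the claim. ∎

We turn to the range below the threshold. We first describe a small matrix $H$ that encodes 3-SAT, and then find it inside $M$.

**4. Example** Let $r=\lfloor n^{1/400}\rfloor$, and let $\phi$ be a 3-CNF formula in $r$ variables, with three distinct variables in each clause. From a real input $t$ compute the following *gates*, in this order:

- Literal gates $z_i^+=(y_i)_+$ and $z_i^-=(-y_i)_+$ for $i=1,\dots,r$, where $y_1=t$ and $y_{i+1}=4(z_i^++z_i^-)-6$.
- For each of the $8\binom r3$ possible clauses $\Gamma$, the gate $(b_\Gamma-\text{the sum of its three literal gates})_+$. Here $b_\Gamma=1$ if $\Gamma$ occurs in $\phi$, and $b_\Gamma=0$ otherwise.
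- The gates $(t-2)_+$ and $(1/2)_+$.

The *output* is the sum of the clause gates and the gate $(t-2)_+$, minus the last gate. It is at least $1/2$ at $t=3$.

If $\phi$ is unsatisfiable, the output is at least $1/2$ for every $t$. Indeed, the assignment that makes variable $i$ true when $y_i>0$ falsifies some clause of $\phi$, and the gate of that clause equals 1.

If $\phi$ is satisfiable, the output is $-1/2$ at some $t_1\in[-2,2]$. To see this, put $y_r=\pm1$ and $y_i=\pm(y_{i+1}+6)/4$, with the signs of a satisfying assignment. Then $1\le|y_i|\le2$ for all $i$, and all clause gates vanish at $t_1=y_1$.

Number the gates $z_1,\dots,z_m$, so that $r\le m<m+1\le n^{1/100}$. The computation has the form

$$z=(Lz+at+b)_+,\qquad\text{output}=f^Tz, \tag{7}$$

where $L$ is strictly lower triangular, $|L_{ij}|\le4$, $|a_i|\le1$, $|f_i|\le1$ and $|b_i|\le6$. Only $b$ depends on $\phi$. By induction, changing each $b_i$ by at most $10^{-m}$ changes $z_i$ by at most $5^{i-1}10^{-m}$, and hence changes the output by at most $2^{-m}$.

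With rows and columns indexed by $0,1,\dots,m$, put

$$H=D_1\begin{pmatrix}0&f^T\\-a&I-L\end{pmatrix}D_2^{-1},$$

$$D_1=\varepsilon\operatorname{diag}(n^{-m-1},n^{-1},\dots,n^{-m}),\qquad D_2=\operatorname{diag}(1,n^{-1},\dots,n^{-m}).$$

Each entry of $H$ is within $4\varepsilon/n$ of the corresponding entry of $\operatorname{diag}(0,\varepsilon I)$.

The next lemma shows that an approximate copy of $H$ makes the least norm problem hard. Its condition (a) keeps solutions of small norm close to one point. This is the mechanism of [10, Theorem 1(d)], where a complementary minimizer of a relaxation is a least norm solution.

Given disjoint index sets $\alpha$ and $J$ with $|J|=m$, label the elements of $J$ by $1,\dots,m$ and one element of $\alpha$ by $0$, and put $J_0=\{0\}\cup J$. For a matrix $N$ and a set $\gamma$ disjoint from $J_0$, write

$$S(\gamma)=N_{J_0}-N_{J_0\gamma}N_\gamma^{-1}N_{\gamma J_0}.$$

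**5. Lemma** Let $\delta\le\varepsilon\le2$ and $\|\hat M\|\le6$. Let $N=\operatorname{diag}(U^T,I)\,\hat M_{\alpha\cup J}\operatorname{diag}(V,I)$, with $U,V$ orthogonal of order $|\alpha|$, and let $\gamma=\alpha\setminus\{0\}$. Suppose that

(a) for some $u\ge0$ supported in $\alpha$, the vector $c=\hat M^Tu$ satisfies $\|c\|\le n$, $c_j\ge n^{-2}$ on $\alpha$, and $c_j\le0$ on $J$;

(b) $\|N_\gamma^{-1}\|\le n$ and $\|S(\gamma)-H\|\le e^{-m^2}$.

Let $\tilde x$ equal $c$ on $\alpha$ and zero elsewhere. Put $\lambda=n^{-20}$ and

$$q_j=\begin{cases}-(\hat M\tilde x)_j&j\in\alpha,\\ -(\hat M\tilde x)_j-\lambda\varepsilon n^{-j}b_j&j\in J,\\ n^2&\text{otherwise.}\end{cases}$$

If $\phi$ is satisfiable, problem (1) with data $\hat M,q$ has a solution with $\|x\|^2\le\|\tilde x\|^2+n^{-16}$. Otherwise every solution has $\|x\|^2\ge\|\tilde x\|^2+n^{-4}$.

**Proof** Write $w=\hat Mx+q$. If $\|x\|\le2n$, then $w_j>0$ outside $\alpha\cup J$, so complementarity holds there exactly when $x_j=0$. We may therefore restrict attention to $x$ supported in $\alpha\cup J$.

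Put $y=V^T(x_\alpha-\tilde x_\alpha)$ and $v=(y_0,x_J)$, and define $(t,z)$ by $v=\lambda D_2(t,z)$. The condition $w_\alpha=0$ and complementarity on $J$ are together equivalent to $y_\gamma=-N_\gamma^{-1}N_{\gamma J_0}v$ and

$$f^Tz+\xi_0=0,\qquad z=(Lz+at+b-\xi_J)_+, \tag{8}$$

where $\xi=\lambda^{-1}D_1^{-1}(S(\gamma)-H)v$. Whenever $\|v\|\le1$, we have $\|\xi\|\le n^{m+21}e^{-m^2}/\varepsilon\le10^{-m}$.

Suppose that $x$ is a solution with $\|x\|^2<\|\tilde x\|^2+n^{-4}$. Then

$$\tilde x^T(x-\tilde x)=u^Tw-c_J^Tx_J\ge0 .$$

Hence $\|x-\tilde x\|^2\le\|x\|^2-\|\tilde x\|^2<n^{-4}$. It follows that $x_\alpha>0$, $w_\alpha=0$ and $\|v\|\le1$. By (8), the output of (7) at $t$ is at most $2^{-m}+10^{-m}<1/2$. So $\phi$ is satisfiable.

Conversely, let $\phi$ be satisfiable. Consider the box $t_1\le t\le3$, $0\le z_i\le2\cdot5^i$, on which $\|v\|\le4\lambda$. Map $(t,z)$ to $(t',z')$, where $t'$ is the projection of $t-f^Tz-\xi_0$ onto $[t_1,3]$, and $z'$ is the result of (7) with input $t$ and with $b-\xi_J$ in place of $b$. The map is continuous. It preserves the box, because $0\le z_i'\le4\sum_{j<i}z_j'+10$. By Brouwer's theorem it has a fixed point.

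At that point $f^Tz+\xi_0$ would be negative if $t=t_1$, and positive if $t=3$. Either case contradicts $t'=t$. So $t$ is interior and (8) holds. The corresponding $x$ satisfies $\|x-\tilde x\|\le4\lambda(1+6n)\le n^{-18}$. Thus $x_\alpha>0$, and $x$ is a solution with the stated norm. ∎

It remains to produce $H$ with the very small error required in (b). The following lemma shows that a few new indices can move a Schur complement by any prescribed small amount, almost exactly. Put $d=m+1$ and $\ell=\log n$. Let $p$ be a prime with $d^9\le p\le2d^9$, so that $p^2\le n^{1/5}$.

**6. Lemma** Let $K$ be a constant and $\delta\le\varepsilon\le2$. Let $N$ be indexed by the disjoint sets $\gamma$, $J_0$ and $Q$, where $|\gamma|\le n$ and $|Q|=p^2$. Suppose that $N_{\gamma\cup J_0}$ is fixed with norm at most 5, that $\|N_\gamma^{-1}\|\le K$, and that all other entries of $N-\varepsilon I$ are independent $N(0,1/n)$. Let $\Delta$ be fixed with $\|\Delta\|_F\le1/n$. Then, with probability at least $1/2$, some $T\subseteq Q$ satisfies

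$$\|S(\gamma\cup T)-S(\gamma)-\Delta\|_F\le e^{-2d^2}.$$

**Proof** Constants in this proof may also depend on $K$. Write the Schur complement of $N_\gamma$ in $N$ as

$$\begin{pmatrix}S(\gamma)&X/\sqrt n\\ Y/\sqrt n&W\end{pmatrix}.$$

Let $X_T$ denote the columns of $X$, and $Y_T$ the rows of $Y$, indexed by $T$. Then

$$S(\gamma\cup T)-S(\gamma)=-X_TW_T^{-1}Y_T/n. \tag{9}$$

Write $X=G+X'$, where $G=\sqrt n\,N_{J_0Q}$. The matrix $G$ is standard Gaussian and independent of $(X',Y,W)$. The columns of $X'$ and the rows of $Y$ are all independent centered Gaussian vectors. Their covariances are at most $CI$, and those of the rows of $Y$ are at least $I$. Given $N_{Q\gamma}$, whose rows whp have norm at most 2, each entry of $W-\varepsilon I$ is centered Gaussian with variance at most $C/n$.

So whp all entries of $X'$, $Y$ and $\sqrt n(W-\varepsilon I)$ are at most $\ell$ in absolute value. For $|T|=p$, the absolute row and column sums of $W_T^{-1}-I/\varepsilon$ are then at most $n^{-1/3}$.

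As in the designs of [12], identify $Q$ with $\mathbb F_p^2$, and let $T$ range over the graphs of polynomials of degree less than $d^5$. There are $p^{d^5}$ such sets. Each has $p$ elements, and two of them share fewer than $d^5$. Call $T$ *good* if

$$s(Y_T)\ge\sqrt p/2\quad\text{and}\quad\|X_T'Y_T\|_F\le\ell d\sqrt p .$$

Since $d=o(p)$ and $E\|X_T'Y_T\|_F^2\le Cd^2p$, each $T$ is good with probability $1-o(1)$. By Markov's inequality, whp at least half of the sets are good. Condition on a triple $(X',Y,W)$ with all these properties.

For a good $T$, let $B_T$ be $W_T^{-1}Y_T$ padded with zero rows, and put

$$O_T=B_T(B_T^TB_T)^{-1/2},\qquad Z_T=-(n\Delta+X'B_T)(B_T^TB_T)^{-1/2}.$$

We have $s(B_T)\ge\sqrt p/C$ and $\|X'B_T\|_F\le C\ell d\sqrt p$, and the rows of $B_T$ have norm at most $C\ell\sqrt d$. Hence $\|Z_T\|_F\le C\ell d$. The matrix $O_T$ has orthonormal columns, and its rows have norm at most $C\ell\sqrt{d/p}$. For distinct good sets this gives

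$$\|O_T^TO_{T'}\|\le\rho:=C\ell^2/d^3 . \tag{10}$$

Let $E_T$ be the event $\|GO_T-Z_T\|_F\le e^{-3d^2}$. By (9), it implies the conclusion of the lemma. The matrix $GO_T$ is a standard Gaussian $d\times d$ matrix, so $\Pr(E_T)\ge e^{-4d^4}$.

By (10), the covariance of each row of $(GO_T,GO_{T'})$ has determinant at least $(1-\rho^2)^d$ and inverse at least $(1-\rho)I$. So the joint density at $(Z,Z')$ is at most the product of the two marginal densities times

$$(1-\rho^2)^{-d^2/2}\exp\big(\rho(\|Z\|_F^2+\|Z'\|_F^2)/2\big).$$

On $E_T\cap E_{T'}$ this factor is $1+o(1)$, because $\rho\ell^2d^2\to0$.

Let $\nu$ be the number of good sets, and let $R=\sum 1_{E_T}/\Pr(E_T)$, summed over them. Then $ER=\nu$ and

$$ER^2\le(1+o(1))\nu^2+\nu e^{4d^4}=(1+o(1))\nu^2 .$$

Hence $\Pr(R>0)\ge(ER)^2/ER^2\to1$. All estimates are uniform in the fixed data. ∎

We can now prove the main result.

**7. Theorem** Let $\delta\le\varepsilon\le\varepsilon_n-\delta$. Whp $\hat M$ has the following property. There are a rational number $\bar\rho\in(0,n^2]$ and, for each 3-CNF formula $\phi$ in $\lfloor n^{1/400}\rfloor$ variables, a rational vector $q(\phi)$, with $O(n)$ bits in each number, such that:

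(a) Each entry of $q(\phi)$ is either independent of $\phi$, or depends only on whether one particular clause occurs in $\phi$.

(b) If $\phi$ is satisfiable, problem (1) with data $\hat M,q(\phi)$ has a solution with $\|x\|^2\le\bar\rho+n^{-16}$.

(c) If $\phi$ is unsatisfiable, every solution has $\|x\|^2\ge\bar\rho+n^{-4}$.

**Proof** We verify the hypotheses of Lemma 5. By Theorem 2 we have $\varepsilon\le2$, so whp $\|M\|\le5$. We use three constants $k,\Lambda,\omega$, which depend only on $\delta$ and are chosen in this order.

*Step 1: setting indices aside.* Partition the indices in advance into $k$ blocks of nearly equal size, where $3/\sqrt{k-1}\le\eta(\delta/2)$. Whp (4) holds and $\varepsilon^*\ge\varepsilon+\delta/2$. Let $x$ be a unit null vector of some $A_\alpha+\varepsilon^*I$. Some block $B$ carries at most $1/k$ of $\|x\|^2$, and then

$$s(A_{\alpha\setminus B}+\varepsilon^*I)\le3/\sqrt{k-1}.$$

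By Lemma 1, $A_{\alpha\setminus B}+(\varepsilon^*-\delta/2)I$ is not a P-matrix. Hence neither is $M_{B^c}$.

Since there are only $k$ blocks, it suffices to fix $B$, condition on a matrix $M_{B^c}$ that is not a P-matrix and whose Gaussian part obeys (4), and prove the conclusion whp. All entries in the rows and columns of $B$ still have their original law.

*Step 2: a P-submatrix with a small singular value.* Let $0<\omega\le\delta/2$. Choose $\beta\subseteq B^c$, minimal under inclusion, such that $\det M_\beta\le0$ or $s(M_\beta)<\omega$. By (4), $|\beta|>\sqrt n$.

We claim that $s(M_\beta)<\omega$. Otherwise $\det M_\beta<0$, and $R=M_\beta^{-1}$ has norm at most $1/\omega$. By minimality and Jacobi's identity, all principal minors of $R$ are negative. In particular $R_{ij}R_{ji}>R_{ii}R_{jj}>0$ for $i\ne j$. The Schur complement formula gives $1/|R_{ii}|\le5+25/\omega$. So $\|R\|_F\ge|\beta|/(5+25/\omega)$. This contradicts $\|R\|_F\le\sqrt{|\beta|}/\omega$.

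Take a unit vector $x$ with $\|M_\beta x\|<\omega$, and delete from $\beta$ an index at which $|x_i|\le|\beta|^{-1/2}$. Call the remaining set $\beta$ again. Then $M_\beta$ is a P-matrix, all its principal submatrices have smallest singular value at least $\omega$, and $s(M_\beta)\le2\omega$.

*Step 3: the vector $u$.* Solve the LCP with matrix $M_\beta^T$ and vector $-\mathbf 1$. This gives $u\ge0$, supported in $\beta$, with

$$M_\beta^Tu_\beta\ge\mathbf 1,\qquad 1/5\le\|u\|\le\sqrt n/\omega .$$

Put $c=M^Tu$. For $j\in B$ the numbers $c_j$ are independent $N(0,\|u\|^2/n)$. Whp $\|c\|\le n/2$ and $|c_j|\ge2n^{-2}$ for all $j\in B$. Let $J$ consist of the first $m$ indices of $B$ with $c_j<0$, and $F$ of the first $\lfloor|B|/3\rfloor$ with $c_j>0$. Both sets exist whp. We will choose $\alpha$ with $\beta\subseteq\alpha\subseteq\beta\cup F$, which secures condition (a) of Lemma 5.

Condition on the signs of the $c_j$. Multiply row $j$ and column $j$ by an independent random sign, for each $j\in J\cup F$. A Gaussian vector conditioned to lie in a halfspace through the origin, and then given a random sign, has its original law. So the new matrix on $\beta\cup J\cup F$ has the law (2) outside the block $M_\beta$. We continue to call it $M$.

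The signs on $\alpha$ can be absorbed in $U$ and $V$. The signs on $J$ replace the target $H$ by a matrix $H'$ that differs from it only in signs of off-diagonal entries. These signs are determined by the new block $M_{\beta J}$.

*Step 4: controlling the Frobenius norm of the inverse.* Put $K_0=\|M_\beta^{-1}\|$ and $\psi=\|M_\beta^{-1}\|_F^2/n$. Adjoin one index of $F$ to $\beta$, obtaining $\beta_1$. Let $g$ and $h^T$ be the new off-diagonal column and row. Then

$$M_{\beta_1}^{-1}=\begin{pmatrix}M_\beta^{-1}&0\\0&0\end{pmatrix}+\frac1{\zeta}\begin{pmatrix}M_\beta^{-1}g\\-1\end{pmatrix}\begin{pmatrix}h^TM_\beta^{-1}&-1\end{pmatrix},$$

where whp the pivot $\zeta$ is $\varepsilon+o(1)$. Whp the rank one term has norm $(1+\psi)/\varepsilon+o(1)$, and contributes $o(1)$ when evaluated on the leading pair of singular vectors of $M_\beta^{-1}$. So $K_1=\|M_{\beta_1}^{-1}\|$ is bounded by a constant and satisfies

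$$K_1\ge K_0-o(1),\qquad K_1\ge(1+\psi)/\varepsilon-K_0-o(1).$$

Also $\|M_{\beta_1}^{-1}\|_F^2/n=\psi+o(1)$. The first inequality, and the sum of the two, give

$$K_1\ge1/(3\omega),\qquad \|M_{\beta_1}^{-1}\|_F^2/n\le4K_1 . \tag{11}$$

Condition on $M_{\beta_1}$. Apply to the rows and columns of $\beta_1$ the orthogonal transformations of its singular value decomposition, and call the resulting matrix $N$. The block $N_{\beta_1}$ is diagonal, and the other entries keep their law. Let $0$ be an index with $N_{00}=1/K_1$, and put $\beta'=\beta_1\setminus\{0\}$.

*Step 5: making the corner entry small.* Split the unused part of $F$ into $F_1$ and $F_2$, with $|F_2|=\lceil n^{0.9}\rceil$. Put $t=2\varepsilon/(\Lambda^2K_1)$. Let $T_0$ consist of the first $\lceil tn\rceil$ indices $j\in F_1$ for which $\sqrt nN_{0j}$ and $\sqrt nN_{j0}$ both lie in $[\Lambda,2\Lambda]$. By (11), these exist whp if $\omega$ is small enough in terms of $k$ and $\Lambda$.

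This selection uses only row 0 and column 0. Let $P=T_0\cup F_2$, so that $|P|\le2tn$, and put

$$W=N_P-N_{P\beta'}N_{\beta'}^{-1}N_{\beta'P}.$$

Apply (3) first to $N_{P\beta'}N_{\beta'}^{-1}$, which has rank at most $|P|$, and then to its product with $N_{\beta'P}$. By (11), whp

$$\|W-\varepsilon I\|\le C_0\big(\sqrt t+tK_1+\sqrt{tK_1}\big)\le C_1/\Lambda ,$$

with absolute constants $C_0,C_1$. Choose $\Lambda\ge\max(1,9C_1/\delta)$. Then for every $T\subseteq P$

$$\|\varepsilon W_T^{-1}-I\|\le1/8,\qquad\|N_{\beta'\cup T}^{-1}\|\le K, \tag{12}$$

where the constant $K$ comes from block inversion.

For an initial segment $T$ of $T_0$, the corner entry of $S(\beta'\cup T)$ is

$$\pi(T)=1/K_1-N_{0T}W_T^{-1}N_{T0}.$$

It is positive for $T=\emptyset$. By (12),

$$\pi(T_0)\le\frac1{K_1}-\frac{|T_0|}{n\varepsilon}\Big(\Lambda^2-\frac{4\Lambda^2}8\Big)\le0 .$$

Appending the next index $j$ changes $\pi(T)$ by at most

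$$\frac9{8\varepsilon}\,\big|N_{0j}-N_{0T}W_T^{-1}W_{Tj}\big|\,\big|N_{j0}-W_{jT}W_T^{-1}N_{T0}\big| .$$

Given row 0, column 0 and $N_{\beta'\cup T}$, each subtracted term is centered Gaussian. Its variance is at most $C/n$ when the norm bounds above hold for that block. So whp every step is at most $C\ell^2/n$, and some initial segment $T_1$ has $|\pi(T_1)|\le n^{-1/2}$.

Put $\gamma=\beta'\cup T_1$. The rows and columns of $J$ and $F_2$ played no part in its choice. As in the proof of Lemma 6, whp the remaining entries of $S(\gamma)-\operatorname{diag}(0,\varepsilon I)$ are at most $\ell/\sqrt n$ in absolute value. Hence

$$\|S(\gamma)-H'\|_F\le3d\ell/\sqrt n . \tag{13}$$

*Step 6: reaching the target.* Choose in $F_2$ at least $\lfloor n^{0.7}\rfloor$ disjoint sets $Q$ of size $p^2$, and expose them one at a time. For each, let $\Delta$ be $H'-S(\gamma)$, scaled down to Frobenius norm $1/n$ if it is longer. If $Q$ contains a set $T$ as in Lemma 6, replace $\gamma$ by $\gamma\cup T$. Otherwise discard $Q$. Stop when $\|S(\gamma)-H'\|_F\le e^{-2d^2}$.

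As long as the norm hypotheses of Lemma 6 hold, each trial succeeds with conditional probability at least $1/2$. By (4) and (12), whp these hypotheses never fail. A success either ends the process or reduces the distance to $H'$ by at least $1/(2n)$. By (13), $6d\ell\sqrt n+1=o(n^{0.7})$ successes suffice. So whp the process ends.

Put $\alpha=\gamma\cup\{0\}$. After undoing the signs on $J$, the hypotheses of Lemma 5 hold for the original $M$ with room to spare. Round $M$ and $u$ to multiples of $2^{-n}$. This changes $c$ and $S(\gamma)$ by at most $Cn^22^{-n}$ and at most doubles $\|N_\gamma^{-1}\|$. So the hypotheses hold for $\hat M$ as well. The theorem follows with $\bar\rho=\|\tilde x\|^2$. ∎

**8. Corollary** Let $\delta\le\varepsilon\le\varepsilon_n-\delta$ for all large $n$. Suppose that, with probability bounded away from zero, $\hat M$ admits a Boolean circuit of size bounded by a fixed polynomial in $n$ with the following property. Given $q$ with entries of $O(n)$ bits for which (1) is solvable, it returns a solution whose norm is at most $1+n^{-7}$ times the least norm. The circuit may depend on $\hat M$ in any way. Then NP $\subseteq$ P/poly.

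**Proof** For each large $n$, some matrix has both such a circuit and the property in Theorem 7. By part (a), the map $\phi\mapsto q(\phi)$ is computed by a circuit of polynomial size. Since $\bar\rho\le n^2$,

$$(1+n^{-7})^2(\bar\rho+n^{-16})<\bar\rho+n^{-4}.$$

So $\phi$ is satisfiable exactly when the returned vector solves (1) and has squared norm less than $\bar\rho+n^{-4}$. This gives circuits of polynomial size for 3-SAT. ∎

We note two limits of these results. Theorem 2 places $\varepsilon_n$ in an interval but does not show that it converges. Theorem 7 concerns solutions of least norm, and leaves open whether finding an arbitrary solution becomes hard at the same threshold.
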